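# Memory Limits of Feature Screening by Aggregated Subsamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Massive datasets are often screened by computing statistics on small subsamples and adding them up. This needs little memory when every important feature is marginally correlated with the response. We study its cost without that assumption. Consider $N$ records from a sparse Gaussian linear model with $p$ features and unknown covariance. We allow arbitrary statistics of any number of contiguous subsamples of size $n$, chosen independently of the data and combined by any commutative and associative operation in $M\ge np$ bits. Even with two important features, sure screening requires the smallest squared nonzero coefficient to be at least of order $(\log N)^{-4}[1/N+p^2/\{nM(N+p)\}]$. The bound is attained up to powers of the sparsity and of $\log(Np)$, once $M/p$ and $N$ exceed such powers, in each of three cases: $p\ge N$, $n=1$, or a covariance matrix with sparse rows. In particular, sample moments of any kind reach full-data accuracy only with about as much memory as the data or their Gram matrix, while a sequential method needs memory nearly linear in $p$. The proof rests on a general inequality showing that an order-independent summary cannot adapt to the distribution of the data.

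**Keywords:** Aggregated moments; Feature screening; Memory constraint; Minimax lower bound; Subsampling

## 1. Introduction

When a dataset is too large for memory, a common remedy is to read it in pieces, reduce each piece to some statistics, and add the results. The pieces can then be processed in any order or in parallel, and only an accumulator has to be kept. For data with very many features, it matters how large the pieces and the accumulator must be.

Zhu, Pan, Wu, and Wang (2022) developed this approach for feature screening. They read contiguous subsamples from a shuffled file, a scheme called sequential addressing subsampling (SAS). Their debiased average screening (DAS) averages jackknifed $R$-squared values, which lowers the bias from order $n^{-1}$ to order $n^{-2}$. Their aggregated moment screening (AMS) averages moments and forms the measure afterwards, as in Li et al. (2020). The same architecture underlies the averaged debiased lasso (Lee et al. 2017; Battey et al. 2018), whose guarantees require $n$ to exceed $\sqrt N$, and learning from random moments (Gribonval et al. 2021).

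The screening theory of Zhu et al. (2022) assumes that every important feature has a sizable marginal $R$-squared. As Fan and Lv (2008) pointed out, an important feature can be marginally uncorrelated with the response. Iterated screening and forward regression (Wang 2009) were designed for this case. Zhu et al. (2022) discuss an iterative extension, and they name forward screening and variable selection by subsampling as topics for further work. This raises a basic question. Can better subsample statistics, higher-order bias corrections, or richer moments find such features in a single aggregation?

Existing lower bounds do not answer it. Those of Steinhardt and Duchi (2015) and Braverman et al. (2016) concern memories or messages of at most order $p$ bits, whereas our accumulator can hold a whole subsample. Dagan and Shamir (2018), Garg et al. (2026), and Pensia et al. (2026) prove memory–sample tradeoffs for detection problems, some of them superlinear in the dimension. Their bounds apply to all streaming algorithms, and sparse regression is easy for streaming algorithms (Agarwal, Negahban, and Wainwright 2012). Mai et al. (2023) treat linear maps of an arbitrary data matrix. On worst-case inputs, broad classes of streaming algorithms can even be made order-independent or linear (Feldman et al. 2010; Li, Nguyen, and Woodruff 2014), although this can fail when the input is restricted (Feldman et al. 2010; Kallaugher and Price 2020). A lower bound for our question must therefore use the aggregation itself, and it must hold for independent and identically distributed records.

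This article proves such a bound for the Gaussian linear model with unknown covariance. The governing quantity is
$$
\Delta=\frac1N+\frac{p^2}{nM(N+p)}. \tag{1.1}
$$
There are three contributions.

*A localization inequality.* Suppose that several distributions share a common component. We show that the power of an order-independent summary to separate any two of them is controlled by its behavior under that one component. The inequality is not specific to regression.

*A memory limit for screening.* With contiguous subsamples of size $n$ and an accumulator of $M\ge np$ bits, no aggregation procedure is a sure screener when the smallest squared coefficient is below $c\Delta/(\log N)^4$. This holds for any number of subsamples, overlapping or not, and even if a tenth of all features may be retained.

*Matching procedures.* The rate $\Delta$ is attained if $p\ge N$, if $n=1$, or if the covariance matrix has sparse rows. The match is up to powers of the sparsity and of $\log(Np)$, and it requires $M/p$ and $N$ to exceed such powers. Thus, when $p\ge N$ and the memory is about that of one subsample, full-data accuracy needs $n$ of order $\sqrt N$ up to logarithms, whatever bias correction is used.

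Section 2 defines the model and the procedures. Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the appendices. The article is theoretical and contains no numerical study.

## 2. Feature Screening by Aggregation

### 2.1. Model and Notations

The file holds $N\ge3$ independent records $(X_i,Y_i)$ with $X_i\in\mathbb R^p$, $p\ge2$, and
$$
Y_i=X_i^\top\beta+\varepsilon_i,\qquad X_i\sim N(0,\Sigma),\qquad \varepsilon_i\sim N(0,\sigma^2), \tag{2.1}
$$
where $\varepsilon_i$ is independent of $X_i$. The true model is $\mathcal M_T=\{j:\beta_j\ne0\}$. Let $\mathcal P(s,b)$ be the class of laws satisfying the following two conditions.

**Assumption 1 (Design and noise).** The eigenvalues of $\Sigma$ lie in $[1/2,2]$, and $1/2\le\sigma^2\le1$.

**Assumption 2 (Sparsity and minimum signal).** We have $|\mathcal M_T|\le s$, $\|\beta\|\le1$, and $|\beta_j|\ge b$ for $j\in\mathcal M_T$.

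No condition is placed on marginal correlations. We write $\|\cdot\|$ for the Euclidean norm, $\mathrm{TV}$ for total variation distance, and $D(\cdot\,\|\,\cdot)$ for Kullback–Leibler divergence. Let $\|Z\|_{\psi_2}=\inf\{t>0:E\exp(Z^2/t^2)\le2\}$ and $\Lambda=\log(Np)$. The letters $c$ and $C$ denote positive absolute constants whose values may change.

### 2.2. Aggregation Procedures

**Definition 1.** Let $1\le n\le N$. An *$(n,M)$-aggregation procedure* consists of:

1. subsamples $\mathcal D_1,\dots,\mathcal D_B$, each formed by at most $n$ consecutive records, where $B$ is arbitrary and overlaps are allowed;
2. a set $\mathbb S$ of at most $2^M$ states, with a commutative and associative operation $\oplus$ and a neutral element;
3. measurable maps $\phi_k$ into $\mathbb S$, giving the summary $S=\phi_1(\mathcal D_1)\oplus\cdots\oplus\phi_B(\mathcal D_B)$;
4. a selected set $\widehat{\mathcal M}$ that is a function of $S$.

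All four ingredients may depend on a random seed that is independent of the data. The seed and the workspace for computing $\phi_k$ and $\widehat{\mathcal M}$ are not counted in $M$.

*Remark 1.* The definition covers fixed-point sums, maxima, vote counts, and concatenation of messages. It includes DAS and AMS, in fixed-point arithmetic, under SAS or divide and conquer. It still applies when the $R$-squared is replaced by any other measure, by a jackknife of any order, or by the output of a selection method run on the subsample. Averages of functions of single records, which we call *record-level moments*, correspond to $n=1$. For them every data-independent sampling scheme is covered, including sampling with replacement.

*Remark 2.* The definition excludes feedback from the accumulator to later subsamples. It also excludes merge rules whose result depends on the order of merging, and nonlinear statistics of overlapping noncontiguous subsamples.

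### 2.3. Screening by Residual Moments

We now describe the procedures that attain (1.1). Let $\Theta$ be the set of vectors in $\mathbb R^p$ with at most $s$ nonzero entries and norm at most 2. In the manner of Candès and Tao (2007), define
$$
\mathrm{Fit}(z,H)\in\arg\min_{\gamma\in\Theta}\|z-H\gamma\|_\infty .
$$
Use $B=\lfloor N/n\rfloor$ disjoint subsamples, and split each into parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. If $n\ge Cs\Lambda$, obtain a pilot $\widehat\beta_k$ by applying Fit to the averages of $X_iY_i$ and $X_iX_i^\top$ over the first part. Otherwise put $\widehat\beta_k=0$. Let $g_k$ be the average of $X_i(Y_i-X_i^\top\widehat\beta_k)$ over the second part. We accumulate the means $\bar\beta$ and $\bar g$ of these vectors.

Put $K=\min\{\lfloor M/(C\Lambda p)\rfloor,\lfloor N/4\rfloor\}$. Let $\widehat z$ and $\widehat\Sigma$ be the averages of $X_iY_i$ and $X_iX_i^\top$ over all records used. Let $R$ be a $K\times p$ matrix with independent entries uniform on $\{\pm K^{-1/2}\}$. There are three versions.

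(a) *For $p\ge N$.* Store $K$ covariate vectors from the second parts, each in its own register, and let $\widetilde\Sigma$ be their second-moment matrix. Set
$$
\widehat\beta=\mathrm{Fit}(\bar g+\widetilde\Sigma\bar\beta,\ \widetilde\Sigma). \tag{2.2}
$$

(b) *For $N>p$ and $n=1$.* Accumulate $W=R\widehat\Sigma$ and $R\widehat z$. Set $\widehat\beta=\mathrm{Fit}(W^\top R\widehat z,\ W^\top W)$.

(c) *For $N>p$ and $\Sigma$ with sparse rows.* Accumulate $W=R\widehat\Sigma$, with columns $W_j$. Take $\mathrm{Fit}(R^\top W_j,R^\top R)$ as the $j$th row of $\widetilde\Sigma$, and use (2.2).

In each version $\widehat{\mathcal M}$ is the support of $\widehat\beta$. Equation (2.2) borrows the surrogate Hessian of Wang et al. (2017) and Jordan, Lee, and Yang (2019), without their common pilot. Sketching a sparse covariance matrix is close to the method of Pagh (2013).

## 3. Theoretical Properties

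### 3.1. A Localization Inequality

Let $\xi_1,\dots,\xi_T$ be independent units, and let $S=\phi_1(\xi_1)\oplus\cdots\oplus\phi_T(\xi_T)$. We also let the analyst see side information $O=(o_i(\xi_i))_{i\le T}$, which may be empty. It will be used to handle overlapping subsamples.

Fix reference laws $Q_i$ and a number $\lambda\in(0,1)$. In the *reference experiment*, a random set $A$ contains each index independently with probability $\lambda$, and independent $\zeta_i\sim Q_i$ are drawn for $i\in A$. Write $S_A=\bigoplus_{i\in A}\phi_i(\zeta_i)$ and $O_A=(o_i(\zeta_i))_{i\in A}$.

**Theorem 1 (Localization).** Let $f_i\ge\lambda$ and $f_i'\ge\lambda$ be probability densities with respect to $Q_i$, and put $h_i=f_i'-f_i$. Let $\mathcal L$ and $\mathcal L'$ be the laws of $(S,O)$ when the units have densities $(f_i)$ and $(f_i')$. Then
$$
\mathrm{TV}(\mathcal L,\mathcal L')\le\frac1{2\lambda}\,E\Big|E\Big\{\sum_{i\in A}h_i(\zeta_i)\ \Big|\ A,S_A,O_A\Big\}\Big|. \tag{3.1}
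$$

Appendix B contains the proof. The right side of (3.1) depends on the two laws only through their difference. A sequential method can first learn roughly where the truth lies and then record what matters there. An aggregated summary must instead be sensitive, under a single reference law, to every direction that could matter anywhere.

Splitting off a common component is classical for Markov chains (Nummelin 1978) and is also used for shuffled private data (Balle et al. 2019). Here it moves the problem to one point, where arguments like those of Barnes, Han, and Özgür (2020) apply. The simplest consequence is the following.

**Corollary 1.** Let the units be identically distributed, with no side information, and let $|\mathbb S|\le2^M$. Consider $d$ pairs of densities with respect to one law $Q$, all bounded below by $\lambda$. Suppose that the vector $h$ of the $d$ differences satisfies $E_Q\exp(\alpha^\top h)\le\exp(\sigma_h^2\|\alpha\|^2/2)$ for all $\alpha\in\mathbb R^d$. If $\mathrm{TV}_l$ is the distance between the laws of $S$ under the $l$th pair, then
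$$
\sum_{l=1}^d\mathrm{TV}_l^2\le\frac{\sigma_h^2\,TM\log2}{2\lambda}.
$$

The pairs may be far from one another. They still compete for the same $M$ bits.

### 3.2. The Memory Limit for Screening

The main result is as follows.

**Theorem 2 (Lower bound).** There is an absolute constant $c>0$ with the following property. Suppose $M\ge np$ and $b^2\le c\Delta/(\log N)^4$. For every $(n,M)$-aggregation procedure with $|\widehat{\mathcal M}|\le p/10$, there is a law in $\mathcal P(2,b)$ under which
$$
P(\mathcal M_T\subset\widehat{\mathcal M})\le1/2 .
$$
This law can be chosen so that $\Sigma$ has at most two nonzero entries in each row.

The proof is in Appendix D. If $M<np$, the theorem applies with $M$ replaced by $np$.

In the difficult laws, one feature $u$ is correlated with the response. A second feature $j$ is correlated with $u$ but independent of the response. Finding $j$ is the second step of forward regression, and it needs one row of $\Sigma$. By Theorem 1, the summary has to prepare for every possible $u$, and so for order $p^2$ correlations.

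Corollary 1 is too crude to count these correlations, because the likelihood ratio of a subsample is nonlinear in each pair of columns. We use the next lemma.

**Lemma 1.** Let $U_1,\dots,U_q$ be independent copies of a random element with independent components $(U_{1i})_{i\in I}$, where $|I|\le T$. Let $\mu=\bigotimes_{i\in I}\mu_i$ be a product law. Suppose that, for some $\eta,\tau>0$, the kernels $h_i$ satisfy:

(i) $|h_i|\le\eta$;

(ii) $Eh_i(U_{1i},v)=0$ for every $v$;

(iii) $\big\|\int h_i(U_{1i},v)\,\nu(dv)\big\|_{\psi_2}\le\tau D(\nu\|\mu_i)^{1/2}$ for every law $\nu$.

Put $H(x,v)=\sum_ih_i(x_i,v_i)$. There is a function $\Xi\ge0$ of $U_1,\dots,U_q$ with $E\Xi\le1$ such that, simultaneously for all laws $\nu$ on the product space,
$$
\sum_{u=1}^q\Big\{\int H(U_u,v)\,\nu(dv)\Big\}^2\le C\{1+D(\nu\|\mu)+\Xi\}(q\tau^2+T\eta^2).
$$

The proof, in Appendix C, combines Maurey's sampling argument (Pisier 1981) with a PAC-Bayesian change of measure (McAllester 1999).

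### 3.3. Screening Consistency

**Theorem 3 (Upper bound).** Suppose $M\ge Cs^2\Lambda^3p$ and $N\ge Cs^2\Lambda^2$. Let the law belong to $\mathcal P(s,b)$, and assume that $p\ge N$, or that $n=1$, or that each row of $\Sigma$ has at most $s$ nonzero entries. The corresponding version in Section 2.3 can be implemented as an $(n,M)$-aggregation procedure. With probability at least $1-(Np)^{-1}$,
$$
\|\widehat\beta-\beta\|^2\le Cs^3\Lambda^4\Delta .
$$
If $b^2$ exceeds this bound, then on the same event $\mathcal M_T\subset\widehat{\mathcal M}$ and $|\widehat{\mathcal M}|\le s$.

For comparison we record what feedback allows. This is known in substance (Agarwal, Negahban, and Wainwright 2012; Wang et al. 2017), and we include a version for the present model.

**Proposition 1.** Suppose $N\ge Cs\Lambda^2$. On $\mathcal P(s,b)$, a one-pass sequential procedure with a state of $Cs\Lambda^2p$ bits achieves $\|\widehat\beta-\beta\|^2\le Cs\Lambda^2/N$ with probability at least $1-(Np)^{-1}$.

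Both results are proved in Appendix E. Table 1 collects their consequences together with those of Theorem 2.

*Table 1. Rates for bounded $s\ge2$, up to powers of $\Lambda$, under the conditions of Theorems 2 and 3. The first three rows are necessary and sufficient. The memory in the last row is sufficient.*

| Procedure | Regime | Smallest workable $b^2$ | Memory for $b^2\approx1/N$ |
|---|---|---|---|
| Record-level moments | all $N,p$ | $1/N+\min\{p/M,\ p^2/(MN)\}$ | $\min(Np,\ p^2)$ |
| Subsample statistics, $M\approx np$ | $p\ge N$ | $1/N+1/n^2$ | $p\sqrt N$ |
| Subsample statistics, $M\approx np$ | $N>p$, sparse rows | $1/N+p/(n^2N)$ | $p^{3/2}$ |
| Sequential, with feedback | all $N,p$ | $1/N$ | $p$ |

When $p\ge N$, the first row says that $M$ bits of moments, however they are chosen, are worth about $M/p$ raw records. The second row says that coefficients well below $1/n$ cannot be screened with the memory of one subsample. The gain that the jackknife gives for the marginal $R$-squared therefore has no counterpart here. Finally, when $N=p$, record-level moments need nearly quadratic memory for a task that a sequential method solves in nearly linear memory.

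## 4. Discussion

Aggregation is inexpensive for marginal screening because the relevant statistics are known in advance. When they depend on the unknown distribution, Theorem 1 forces an order-independent summary to pay for all of them. For sparse regression this cost is polynomial, and a logarithmic number of feedback steps removes it.

Three questions remain. First, when $N>p$, $n>1$, and $\Sigma$ is dense, versions (a) and (b) are within a further factor of order $\min(n,N/p)$ of the lower bound, and we have not closed this gap. Second, we have not determined the powers of $s$ and $\log p$. They matter if either grows polynomially in $N$. Third, for nonlinear subsample statistics the lower bound does not cover random addressing with replacement, whose overlaps are not local.

## Appendix A. Standard Facts

We use the following results. Facts (F3)–(F5) can be found in Vershynin (2018, Chapters 2, 4, and 5).

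**(F1)** The Donsker–Varadhan inequality states that $\int g\,d\nu\le D(\nu\|\mu)+\log\int e^g\,d\mu$. Hence, if $g$ is sub-Gaussian under $\mu$ with variance proxy $v^2$, then $|\int g\,d(\nu-\mu)|\le v\{2D(\nu\|\mu)\}^{1/2}$. One may take $v=C\|g\|_{\psi_2}$.

**(F2)** If $\mu$ is a product law, the marginals of any $\nu$ satisfy $\sum_iD(\nu_i\|\mu_i)\le D(\nu\|\mu)$. If $V\sim\mu$ and $\nu$ is its conditional law given a variable with at most $2^M$ values, then $ED(\nu\|\mu)\le M\log2$.

**(F3)** Centering multiplies the $\psi_2$ norm by at most $C$. Independent centered variables satisfy $\|\sum Z_i\|_{\psi_2}^2\le C\sum\|Z_i\|_{\psi_2}^2$. A centered $L$-Lipschitz function of a standard Gaussian vector has $\psi_2$ norm at most $CL$.

**(F4)** Consider $m$ independent variables, each a product of two variables with bounded $\psi_2$ norms. With probability at least $1-2e^{-t}$, their sum is within $C(\sqrt{mt}+t)$ of its mean.

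**(F5)** Consider $m$ independent centered isotropic vectors in $\mathbb R^d$ with bounded sub-Gaussian norms. With probability at least $1-2e^{-t}$, their second-moment matrix is within $C\max(x,x^2)$ of the identity in operator norm, where $x^2=(d+t)/m$.

## Appendix B. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* For $t\in[0,1]$ let $f_i^t=f_i+th_i$. Since $f_i^t\ge\lambda$, we can write $f_i^t=\lambda+(1-\lambda)r_i^t$, where $r_i^t$ is a probability density. Let $F$ be a function of $(S,O)$ with $|F|\le1/2$. Its mean $E_tF$ under the densities $(f_i^t)$ is a polynomial in $t$, and
$$
\frac{d}{dt}E_tF=\sum_i\int F\,h_i\prod_{l\ne i}f_l^t\ dQ_1\cdots dQ_T .
$$
Expand the product as
$$
\prod_{l\ne i}f_l^t=\frac1\lambda\sum_{A\ni i}\lambda^{|A|}(1-\lambda)^{T-|A|}\prod_{l\notin A}r_l^t .
$$
This gives
$$
\frac{d}{dt}E_tF=\frac1\lambda E\Big\{F(S,O)\sum_{i\in A}h_i(\zeta_i)\Big\},
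$$
where the units in $A$ are the $\zeta_i$ and the other units are drawn independently from the densities $r_l^t$.

By commutativity and associativity, $(S,O)$ is a function of $(A,S_A,O_A)$ and the units outside $A$. Given $A$, those units are independent of $(\zeta_i)_{i\in A}$. We may therefore replace the sum by its conditional mean given $(A,S_A,O_A)$. The absolute value of the derivative is then at most the right side of (3.1), for every $t$. Integrate over $t$ and take the supremum over $F$. ∎

*Proof of Corollary 1.* Given $A$, each unit-length projection of $Z=\sum_{i\in A}h(\zeta_i)$ is centered with variance proxy $\sigma_h^2|A|$. By (F1) and (F2),
$$
E\|E(Z\mid A,S_A)\|^2\le2\sigma_h^2\,E|A|\,M\log2=2\sigma_h^2\lambda TM\log 2 .
$$
Square (3.1), apply Jensen's inequality, and sum over the $d$ pairs. ∎

## Appendix C. Proof of Lemma 1

For $1\le r\le q$ and points $v^1,\dots,v^r$ of the product space, define
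$$
G_i(x_i)=\frac1r\sum_{l=1}^rh_i(x_i,v_i^l),\qquad G(x)=\sum_iG_i(x_i),\qquad m^2=\tau^2+\|G(U_1)\|_{\psi_2}^2 .
$$
The number $m$ depends only on $v^1,\dots,v^r$. By independence of the $U_u$, the variable
$$
\Xi=\frac1{q2^q}\sum_{r=1}^q\int\exp\Big\{\sum_uG(U_u)^2/m^2\Big\}\,d\mu^{\otimes r}
$$
has mean at most 1.

Fix $\nu$ with $k=1+D(\nu\|\mu)<\infty$, and take $r=\lceil q/k\rceil$. Then $rk\le q+k$, and (F1) gives
$$
\int\sum_u\frac{G(U_u)^2}{m^2}\,d\nu^{\otimes r}\le rk+\log(q2^q\Xi)\le3q+k+\Xi .
$$
We have $\int G(x)\,d\nu^{\otimes r}=\int H(x,v)\,\nu(dv)$. The Cauchy–Schwarz inequality therefore yields
$$
\sum_u\Big\{\int H(U_u,v)\,\nu(dv)\Big\}^2\le(3q+k+\Xi)\int m^2\,d\nu^{\otimes r}. \tag{C.1}
$$

We bound the last integral in two ways. By (ii) and (F3),
$$
m^2\le\tau^2+C\sum_i\|G_i(U_{1i})\|_{\psi_2}^2 . \tag{C.2}
$$
Together with (i), this gives $m^2\le\tau^2+CT\eta^2$.

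For the second bound let $F_i(x)=\int h_i(x,v)\,\nu_i(dv)$ and $t^2=C\eta^2/r$. For fixed $x$, the difference $G_i(x)-F_i(x)$ is, under $\nu^{\otimes r}$, an average of $r$ independent centered variables bounded by $2\eta$. By (F3) and Fubini's theorem,
$$
Z_i=E_U\exp\big[\{G_i(U_{1i})-F_i(U_{1i})\}^2/t^2\big]\ge1
$$
satisfies $\int Z_i\,d\nu^{\otimes r}\le2$. Jensen's inequality and $Z_i^{1/Z_i}\le2$ show that $\|G_i-F_i\|_{\psi_2}^2\le t^2Z_i$. By (iii) and (F2), $\sum_i\|F_i\|_{\psi_2}^2\le\tau^2k$. Hence (C.2) gives
$$
\int m^2\,d\nu^{\otimes r}\le C(\tau^2k+T\eta^2/r)\le Ck(\tau^2+T\eta^2/q).
$$
In (C.1), use the second bound for the term $3q$ and the first bound for the term $k+\Xi$. ∎

## Appendix D. Proof of Theorem 2

It suffices to treat the two terms of $\Delta$ separately. Let $Q$ be the law under which all entries of a record are independent standard normal variables.

For the term $1/N$, note that some $j$ has $Q(j\in\widehat{\mathcal M})\le1/10$. Take $\Sigma=I$, $\sigma=1$, and a single nonzero coefficient $\beta_j=b$. The divergence of the whole file from its law under $Q$ is $Nb^2/2$. By Pinsker's inequality, $j$ is selected with probability at most $1/10+b\sqrt N/2$. This is below $1/2$ when $b^2\le1/(4N)$.

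We now treat the second term.

**Step 1: the difficult laws.** For a small absolute constant $c_0\le1/10$, put
$$
\omega=\sqrt n\log N,\qquad a=\frac{c_0}{\omega},\qquad \tau=\frac{c_0\,p}{\{M(N+p)\}^{1/2}\log N}.
$$
Since $M\ge np$, we have $\tau\le a$. Let $q=\lfloor p/2\rfloor$ and $1\le u\le q<j\le2q$. With $Y,Z,Z'$ independent standard normal, define $P_{uj}$ by
$$
X_u=aY+\sqrt{1-a^2}\,Z,\qquad X_j=\tau Z+\sqrt{1-\tau^2}\,Z',
$$
where subscripts now denote features and all other features are independent standard normal. Let $P_u$ be the same law with $\tau=0$. It does not depend on $j$.

Under $P_{uj}$, the only nonzero correlation between features is $\varrho=\tau\sqrt{1-a^2}$. Model (2.1) holds with
$$
\beta_u=\frac a{1-\varrho^2},\qquad\beta_j=-\frac{a\varrho}{1-\varrho^2},\qquad\sigma^2=1-\frac{a^2}{1-\varrho^2}.
$$
Thus $P_{uj}\in\mathcal P(2,a\tau/2)$, and $(a\tau)^2=c_0^4(\log N)^{-4}p^2/\{nM(N+p)\}$.

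Fix the seed, and let $\mathrm{TV}_{uj}$ be the distance between the laws of $S$ under $P_u$ and $P_{uj}$. We will show that
$$
q^{-2}\sum_{u,j}\mathrm{TV}_{uj}\le1/5. \tag{D.1}
$$
The average of $P_u(j\in\widehat{\mathcal M})$ over $j$ is at most $p/(10q)\le3/10$. After averaging (D.1) over the seed, some pair therefore has $P_{uj}(j\in\widehat{\mathcal M})\le1/2$, as required.

**Step 2: likelihood ratios.** For $w,v\in\mathbb R^n$, define
$$
L_\rho(w,v)=(1-\rho^2)^{-n/2}\exp\Big\{\frac{2\rho\,w^\top v-\rho^2\|w\|^2-\rho^2\|v\|^2}{2(1-\rho^2)}\Big\}.
$$
This is the density of $N(\rho w,(1-\rho^2)I)$ with respect to $N(0,I)$ at $v$, and it is symmetric in $(w,v)$. In a block of $n$ records, let $y,x,v$ be the columns of the response, feature $u$, and feature $j$. Put $w=(x-ay)/\sqrt{1-a^2}$. With respect to $Q$, the block has density $L_a(y,x)$ under $P_u$ and $L_a(y,x)L_\tau(w,v)$ under $P_{uj}$.

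Let $\epsilon=N^{-20}$ and $\rho\omega\le1/2$. Suppose that the coordinate pairs of two vectors $w,v$ are independent centered Gaussian pairs, with variances at most 2 and covariance between 0 and $\rho$. By (F4), with probability at least $1-\epsilon$ we have $\|w\|^2+\|v\|^2\le C\omega^2$ and $|w^\top v|\le C\omega$. Hence, for an absolute constant $C_0\ge1$,
$$
P\{\|w\|\le C_0\omega,\ |\log L_\rho(w,v)|\le C_0\rho\omega\}\ge1-\epsilon. \tag{D.2}
$$
Require $C_0c_0\le1/10$. Under each of $Q$, $P_u$, and $P_{uj}$, each factor $L_a(y,x)$ or $L_\tau(w,v)$ then lies in $[e^{-0.1},e^{0.1}]$ except with probability $\epsilon$.

**Step 3: independent units.** Cut the file into consecutive numbered blocks of $n$ records, padding both ends with records that are never read. We change the law of the blocks from $P_u$ to $P_{uj}$ in three stages, one for each residue of the block number modulo 3. By the triangle inequality, it suffices to bound the average distance in each stage by $1/15$.

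Fix a stage. Call the blocks being changed *cores*. A *unit* consists of a core and its two neighbors, which we call *outer blocks*. The units are disjoint, and $T\le2N/n$ of them meet the file. Let $O$ consist of all outer blocks.

A subsample meets at most two consecutive blocks. If it meets a core, it lies inside that unit. Otherwise it is a function of $O$. By regrouping the terms, the summary is therefore a function of $O$ and of an $\oplus$-sum over units. The maps in this sum do not depend on $(u,j)$.

Before and after the change, a unit has densities
$$
f=\Gamma L_a(y,x),\qquad f'=\Gamma L_a(y,x)L_\tau(w,v).
$$
Here $y,x,v,w$ refer to the core. The factor $\Gamma$ is the density of the outer blocks. It is a product of at most four factors $L$, and involves only the response and features $u$ and $j$ in those blocks. Write $h=f'-f$.

Let $g=(1/2-\min(f,f'))_+$ and $\delta=E_Qg$. Since $e^{-0.6}>1/2$, Step 2 gives $\delta\le3\epsilon$. The densities $(f+g)/(1+\delta)$ and $(f'+g)/(1+\delta)$ are at least $1/3$. They are within total variation distance $\delta$ of $f$ and $f'$, and their difference is $h/(1+\delta)$. By Theorem 1 with $\lambda=1/3$, the distance in this stage is at most
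$$
6T\epsilon+\frac32E\Big|E\Big\{\sum_{i\in A}h(\zeta_i)\ \Big|\ A,S_A,O_A\Big\}\Big|. \tag{D.3}
$$
The reference experiment in (D.3) is the same for all $(u,j)$.

**Step 4: a bounded kernel.** We approximate $h$ by a kernel that satisfies the conditions of Lemma 1. Let $\eta=C_0\tau\omega\le1/10$. Let $\pi$ be the projection onto the ball of radius $C_0\omega$, and let $[\cdot]_\eta$ denote clipping to $[-\eta,\eta]$. Write $E_w,E_v,E_x$ for integration of one argument against $\mu_0=N(0,I_n)$. Define
$$
\kappa_0(w,v)=\exp\{[\log L_\tau(\pi w,v)]_\eta\}-1,\qquad\kappa=(1-E_w)(1-E_v)\kappa_0 .
$$
Then $|\kappa|\le8\eta$.

On the event in (D.2), $\kappa_0=L_\tau-1$. Off that event, the two differ by at most $2+L_\tau$. Applying (D.2) to independent and to correlated pairs shows that their $L^1(\mu_0\otimes\mu_0)$ distance is at most $3\epsilon$. Both centerings leave $L_\tau-1$ unchanged, so $\kappa$ is within $12\epsilon$ of $L_\tau-1$.

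Put $L_a^\circ=L_a\mathbf 1\{1/2\le L_a\le2\}$ and $\Gamma^\circ=\Gamma\mathbf 1\{\Gamma\le2\}$. With $w$ again a function of $(y,x)$, define
$$
h^\circ=\Gamma^\circ\cdot(1-E_x)\{L_a^\circ(y,x)\,\kappa(w,v)\}.
$$
Then $|h^\circ|\le64\eta$ and $E_xh^\circ=0$.

For each fixed $y$, weighting $\mu_0(dx)$ by $L_a(y,x)$ makes $w$ standard normal. It follows that $E_x\{L_a(L_\tau-1)\}=0$, and that
$$
E_Q|L_a^\circ\kappa-L_a(L_\tau-1)|\le12\epsilon+8\eta\epsilon\le13\epsilon .
$$
Also $E_Q(\Gamma-\Gamma^\circ)\le4\epsilon$ by Step 2, and the outer blocks are independent of the core. Therefore
$$
E_Q|h-h^\circ|\le2\cdot2\cdot13\epsilon+2\cdot4\epsilon=60\epsilon. \tag{D.4}
$$

It remains to check condition (iii). Let $\nu$ be a law for $v$ with $D(\nu\|\mu_0)=k$. For two points $w,w'$, put $e=\pi w-\pi w'$. The formula for $L_\tau$ and the bound $C_0\tau\omega\le1$ give
$$
|\kappa_0(w,v)-\kappa_0(w',v)|\le C\tau(|e^\top v|+\|e\|).
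$$
Under $v\sim\mu_0$, this difference has $\psi_2$ norm at most $C\tau\|w-w'\|$. By (F1), the function $w\mapsto\int\kappa_0(w,v)\,d(\nu-\mu_0)(v)$ is $C\tau\sqrt k$-Lipschitz. Its centered version is $\Phi(w)=\int\kappa(w,v)\,\nu(dv)$. By (F3), $\|\Phi\|_{\psi_2}\le C\tau\sqrt k$ under $\mu_0$.

For every $y$ and $t>0$,
$$
E_x\big[e^{(L_a^\circ\Phi)^2/t^2}-1\big]\le2E_x\big[L_a\,(e^{4\Phi^2/t^2}-1)\big]=2\int(e^{4\Phi^2/t^2}-1)\,d\mu_0 .
$$
The right side is at most 1 when $t^2\ge8\|\Phi\|_{\psi_2}^2$. Centering and multiplying by $\Gamma^\circ\le2$ cost only constant factors.

Now freeze the response column of the unit and the outer entries of feature $j$. View $h^\circ$ as a kernel whose first argument is the whole column of feature $u$ in the unit, and whose second argument is $v$. We have shown that it satisfies (i)–(iii) with parameters $64\eta$ and $C\tau$, for all frozen values.

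**Step 5: counting bits.** In the reference experiment, let $H_{uj}=\sum_{i\in A}h^\circ(\zeta_i)$ for the pair $(u,j)$. Let $U_u$ collect all entries of feature $u$, and let $V_j$ collect the core entries of feature $j$. Let $\mathcal G$ be generated by $A$ and all entries other than $V_{q+1},\dots,V_{2q}$. Then $O_A$ is $\mathcal G$-measurable.

Given $\mathcal G$, the $V_j$ are independent with a common standard Gaussian law $\mu$. Let $\nu_j$ be the conditional law of $V_j$ given $(\mathcal G,S_A)$. By (F2),
$$
\sum_jED(\nu_j\|\mu)\le M\log2 .
$$

For each $j$, condition on $A$, the responses, and the outer entries of feature $j$. The $U_u$ remain independent standard Gaussian, so Lemma 1 applies. It holds for all laws simultaneously, so we may insert the random law $\nu_j$. Taking expectations and summing over $j$ gives
$$
\sum_{u,j}E\big[\{E(H_{uj}\mid\mathcal G,S_A)\}^2\big]\le C(M+q)(q\tau^2+T\eta^2)\le CM(N+p)\tau^2(\log N)^2=Cc_0^2p^2 .
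$$

Combine this with (D.3) and (D.4), using Jensen's inequality and the Cauchy–Schwarz inequality. The distance in one stage, averaged over $(u,j)$, is at most $96T\epsilon+Cc_0$. Here $96T\epsilon\le192N^{-19}<10^{-6}$, and $C$ does not depend on $c_0$. A sufficiently small $c_0$ makes the total at most $1/15$, which proves (D.1). ∎

## Appendix E. Proofs of Theorem 3 and Proposition 1

We begin with a deterministic bound. Call $H$ *regular* if $d^\top Hd\ge\|d\|^2/64$ for all $2s$-sparse $d$. Let $\theta\in\Theta$ and $d=\mathrm{Fit}(z,H)-\theta$. Then $\|Hd\|_\infty\le2\|z-H\theta\|_\infty$ and $d^\top Hd\le\sqrt{2s}\,\|d\|\,\|Hd\|_\infty$. For regular $H$, it follows that
$$
\|\mathrm{Fit}(z,H)-\theta\|^2\le Cs\|z-H\theta\|_\infty^2. \tag{E.1}
$$

Below we apply (F4) with $t=C\Lambda$. We apply (F5) with $t=Cs\Lambda$ and a union bound over supports of size at most $2s$. The total failure probability is then at most $(Np)^{-1}$. In particular, a sample second-moment matrix $H$ of at least $Cs\Lambda$ covariate vectors satisfies $d^\top Hd\ge\|d\|^2/4$ for all $2s$-sparse $d$.

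*Proof of Theorem 3.* The assumptions give $K\ge Cs^2\Lambda^2$ and $1/K\le C(\Lambda p/M+1/N)$. We first ignore rounding.

By (E.1) and (F4), every pilot satisfies $\|\widehat\beta_k-\beta\|^2\le Cs\Lambda/n$. This also holds for zero pilots, since they are used only when $n<Cs\Lambda$. Conditionally on the first parts, $\bar g$ is an average of at least $N/4$ independent terms and has mean $\Sigma(\beta-\bar\beta)$. Hence
$$
\|\bar\beta-\beta\|^2\le Cs\Lambda/n,\qquad\|\bar g-\Sigma(\beta-\bar\beta)\|_\infty^2\le C\Lambda/N .
$$
If $\widetilde\Sigma$ is regular, the estimator (2.2) therefore satisfies
$$
\|\widehat\beta-\beta\|^2\le Cs\big\{\Lambda/N+\|(\widetilde\Sigma-\Sigma)(\beta-\bar\beta)\|_\infty^2\big\}. \tag{E.2}
$$

*Version (a).* The matrix $\widetilde\Sigma$ is regular, and it is independent of $\bar\beta$. By (F4), the last term in (E.2) is at most $C\|\beta-\bar\beta\|^2\Lambda/K$. The squared error is thus at most $C\{s\Lambda/N+s^2\Lambda^2/(nK)\}$, for all $N$ and $p$. When $p\ge N$, we have $p/M\le2p^2/\{M(N+p)\}$, which gives the claim.

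For the other versions, (F4) shows that any vectors $z,e$ independent of $R$ satisfy, with high probability,
$$
|z^\top R^\top Re|\le|z^\top e|+C\|z\|\|e\|\sqrt{\Lambda/K}. \tag{E.3}
$$

*Version (b).* Since $N>p$, (F5) gives $\|\widehat\Sigma\|_{\rm op}\le C$. Let $e=\widehat z-\widehat\Sigma\beta$. Given the covariates, $e$ is centered Gaussian with covariance $\sigma^2\widehat\Sigma/N$. Thus $\|\widehat\Sigma e\|_\infty^2\le C\Lambda/N$ and $\|e\|^2\le Cp\Lambda/N$.

Apply (F5) to $R$ on the spans of $2s$ columns of $\widehat\Sigma$. For $2s$-sparse $d$, this gives $\|Wd\|^2\ge\|\widehat\Sigma d\|^2/2\ge\|d\|^2/32$, so $W^\top W$ is regular. The residual in (E.1) is $\widehat\Sigma R^\top Re$. By (E.3), the squared error is at most $Cs\{\Lambda/N+\Lambda^2p/(NK)\}$.

*Version (c).* Each column $\Sigma_j$ belongs to $\Theta$, and $R^\top R$ is regular by (F5). By (F4), $e=\widehat\Sigma_j-\Sigma_j$ satisfies $\|e\|_\infty^2\le C\Lambda/N$, and so $\|e\|^2\le Cp\Lambda/N$. By (E.1) and (E.3), each row of $\widetilde\Sigma-\Sigma$ has squared norm at most
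$$
\epsilon_1^2=Cs\{\Lambda/N+\Lambda^2p/(NK)\}.
$$
Our assumptions give $\sqrt{2s}\,\epsilon_1\le1/4$, so $\widetilde\Sigma$ is regular. By (E.2), the squared error is at most $Cs\{\Lambda/N+\epsilon_1^2s\Lambda/n\}$.

In versions (b) and (c), the claim now follows from
$$
\frac p{NK}\le C\Big\{\frac{\Lambda p^2}{M(N+p)}+\frac1N\Big\},
$$
which holds for $N>p$.

*Memory.* Each version accumulates at most $4Kp$ numbers. Round every summand to a multiple of $(Np)^{-20}$, and add modulo $(Np)^{20}$. This is a commutative group operation on $CKp\Lambda\le M$ bits. With high probability all data entries are at most $Np$ in absolute value. No overflow then occurs, and rounding perturbs each entry of the arguments of Fit by at most $(Np)^{-5}$. This preserves regularity, for which we left slack, and adds a negligible amount to (E.1). ∎

*Proof of Proposition 1.* Split the file into $J=\lceil\log_2N\rceil$ consecutive segments of length $\lfloor N/J\rfloor$, and start from $\gamma_0=0$. On segment $t$, compute the average $g_t$ of $X_i(Y_i-X_i^\top\gamma_{t-1})$. Also keep $K=\lceil Cs\Lambda\rceil$ covariate vectors, with second-moment matrix $\widetilde\Sigma_t$. Set $\gamma_t=\mathrm{Fit}(g_t+\widetilde\Sigma_t\gamma_{t-1},\widetilde\Sigma_t)$ and discard everything else.

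The segment is independent of $\gamma_{t-1}$. As in version (a),
$$
\|\gamma_t-\beta\|\le C\sqrt{s\Lambda J/N}+C\sqrt{s\Lambda/K}\,\|\gamma_{t-1}-\beta\| .
$$
The choice of $K$ makes the last coefficient at most $1/2$. Hence $\|\gamma_J-\beta\|^2\le Cs\Lambda^2/N$. The state consists of $O(Kp)$ numbers of $O(\Lambda)$ bits each. ∎
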